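# Gradient Flow for the 2-2-1 XOR Network with Cross-Entropy Error: The Local Minima Can Trap for 0/1 Inputs, but Almost Never for ±1 Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error surface of the 2-2-1 XOR network with sigmoid units has non-global local minima only where some weights are infinite. We determine whether these minima stop gradient descent or merely delay it. We consider descent in continuous time, with the cross-entropy error and desired outputs 0.1 and 0.9. The answer depends on the coding of the inputs. With inputs 0 and 1, an open set of initial weights is trapped forever, and this also holds for the quadratic error. With inputs ±1, the local minima attract only a set of measure zero: for almost all initial weights, if the network ever does better than the constant output, it goes on to learn XOR exactly. If it never does better, the weights converge to a finite saddle point. We do not prove that this last case has probability zero.

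## 1 Introduction

The standard example of a local minimum in neural network learning comes from the XOR network with two hidden units. Rumelhart and McClelland [12] reported a run in which two patterns were learned, while the outputs for the other two stayed at 0.5.

The error surface of this network is now well understood. Building on Lisboa and Perantonis [9], Sprinkhuizen-Kuyper and Boers [13] and Hamey [6] proved that every finite stationary point is a saddle point or an absolute minimum. Regions of local minima do exist at infinite weights. They have saddle points on their boundary, so a decreasing path leads from every finite point to error zero [14].

These results do not say whether gradient descent is trapped. It need not follow such a path. On the other hand, while some weights tend to infinity, the others drift along the region of local minima and may reach its boundary. A simulation cannot decide the matter, since the drift is only logarithmic in time. We prove two results for gradient flow, that is, batch learning with an infinitesimal learning rate.

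- **Inputs 0/1** (theorem 5.1). For the cross-entropy error and for the quadratic error, a nonempty open set of initial weights is trapped with only two patterns learned.
- **Inputs ±1** (theorem 4.1). For the cross-entropy error, and for other convex errors, almost no trajectory goes to infinity with a positive limit error. Almost every trajectory whose error drops below that of the constant output has error tending to zero.

The two codings give the same error surface up to a linear change of the weights. So no classification of stationary points or decreasing paths could have decided the question. Centring the inputs is usually recommended because it speeds up learning [7]. Here it changes the outcome.

Known convergence theorems need wide networks [1, 3], also in the case of XOR-type data [5]. The theorem that strict saddle points are avoided [8] concerns finite points. Theorem 4.1 concerns a network of minimal width, allows initial weights of any size, and deals with limits at infinity where the unstable curvature tends to zero. Divergent weights are studied in [11] for a different mechanism, in which the input weights of two hidden units merge.

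Section 2 describes the network and gives three tools. Section 3 finds the possible limits at infinity. Sections 4 and 5 treat the two codings.

## 2 The 2-2-1 XOR network

Pattern $i$ has input vector $x_i=(1,X_1,X_2)$, where $X_1,X_2$ lie in $\{0,1\}$ or in $\{-1,1\}$. Put $\chi_i=1$ if the desired output is 0.9 and $\chi_i=-1$ if it is 0.1. The weights are $\theta=(\mathbf v,w_1,w_2)\in\mathbb R^9$, with $\mathbf v=(u,v_1,v_2)$ and $w_j=(w_{0j},w_{1j},w_{2j})$. The input of the output unit is

$$A_i=u+v_1f(z_{i1})+v_2f(z_{i2}),\qquad z_{ij}=w_j\cdot x_i,\qquad f(z)=\frac1{1+e^{-z}}.$$

The error is

$$E=\sum_i\ell(\chi_iA_i),$$

where $\ell\ge0$ is real analytic and $\ell(a)=0$ for some $a>0$. We call the error *convex* if $\ell''>0$ everywhere. The main examples are:

- the cross-entropy $\ell(B)=-0.9\ln f(B)-0.1\ln f(-B)-\text{const}$, which is convex;
- the squared error of a linear output unit, $\ell(B)=\frac12(B-a)^2$, which is convex;
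- the quadratic error $\ell(B)=\frac12(f(B)-0.9)^2$, which is not convex.

The constant output $A=0$ has error $E_0=4\ell(0)$.

Write $R_i=\partial E/\partial A_i$, $f_{ij}=f(z_{ij})$, $s_{ij}=f'(z_{ij})$ and $F_{ij}=v_jR_is_{ij}$. We omit $j$ when discussing a single unit. Then

$$\frac{\partial E}{\partial u}=\sum_iR_i,\qquad \frac{\partial E}{\partial v_j}=\sum_iR_if_{ij},\qquad \nabla_{w_j}E=\sum_iF_{ij}x_i. \tag{2.1}$$

A *trajectory* is a solution of

$$\dot w_j=-\nabla_{w_j}E,\qquad \dot{\mathbf v}=-M\nabla_{\mathbf v}E, \tag{2.2}$$

where $M$ is a constant symmetric positive definite matrix. Ordinary gradient flow has $M=I$. Allowing other $M$ also covers tanh hidden units, after rescaling time. It also lets us *flip* a unit, replacing $(u,v_j,w_j)$ by $(u+v_j,-v_j,-w_j)$, since this preserves $A$ and changes only $M$.

We use the inner product on weight space for which (2.2) reads $\dot\theta=-\nabla E$, and put $\gamma=|\nabla E|$. Then $\dot E=-\gamma^2$, and

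$$\int_t^{t'}\gamma\le\sqrt{(t'-t)\,(E(t)-E(t'))}. \tag{2.3}$$

In particular, trajectories exist for all $t\ge0$.

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\lesssim X$. We will often use $f'\asymp e^{-|z|}$, the bounds $|f''|,|f'''|\le f'$, and

$$f/f'=1+e^z,\qquad (1-f)/f'=1+e^{-z}. \tag{2.4}$$

### 2.1 Some theorems

The first tool is a Lyapunov function for motion to infinity. It resembles the normalized margin of [10].

**Theorem 2.1** *Suppose that $\mathcal E=E-E_*>0$ along a trajectory, where $E_*$ is a constant. Let $\xi\neq0$ be a fixed vector and write $\langle\xi,\dot\theta\rangle=\mathcal E+\epsilon(t)$. Let $\theta^\perp$ be the component of $\theta$ orthogonal to $\xi$, and put*

$$W=\ln\mathcal E+\langle\xi,\theta\rangle/|\xi|^2 .$$

*Then, for $t<t'$,*

$$W(t')+\int_t^{t'}\frac{|\dot\theta^\perp|^2}{\mathcal E}\le W(t)+\frac1{|\xi|^2}\int_t^{t'}|\epsilon|. \tag{2.5}$$

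*Suppose also that $\mathcal E=O(1/t)$, that $\epsilon$ is integrable, and that $W$ does not tend to $-\infty$. Then $W$ converges, $t\mathcal E\to|\xi|^2$, and*

$$\int_t^{et}|\dot\theta(t')-\xi/t'|\,dt'\to0. \tag{2.6}$$

**Proof** Since $\gamma^2=(\mathcal E+\epsilon)^2/|\xi|^2+|\dot\theta^\perp|^2$, we have

$$\dot W=-|\dot\theta^\perp|^2/\mathcal E-(\epsilon+\epsilon^2/\mathcal E)/|\xi|^2 .$$

This gives (2.5). Under the further assumptions it follows that $W$ converges and that $|\dot\theta^\perp|^2/\mathcal E$ is integrable.

Put $y=\int^t\mathcal E/|\xi|^2$. Then $\mathcal Ee^y=|\xi|^2\frac{d}{dt}e^y$ has a positive limit, which implies $t\mathcal E\to|\xi|^2$. Finally $\int_t^{et}|\dot\theta^\perp|\to0$ by the Cauchy–Schwarz inequality, and (2.6) follows. ❑

The second tool is the classical invariant cone argument of Hadamard and Perron. We need a form in which the trajectory is not required to converge.

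**Theorem 2.2** *Let $\mathcal B$ be a measurable set of initial points, let $\theta(0)\in\mathcal B$, and let $t_n\uparrow\infty$. For another trajectory $\theta'$ starting in $\mathcal B$, put $\delta_n=\theta'(t_n)-\theta(t_n)$. Let $L_n$ be a bounded sequence of positive semidefinite self-adjoint maps with $L_{n+1}-L_n\to0$. Suppose that there are numbers $1\le\mu_1<\mu_2$ and a linear map $\Lambda$ with the following properties.*

*(a) For large $n$, $L_n$ has no eigenvalue in $(\mu_1,\mu_2)$, and its eigenvectors with eigenvalue at least $\mu_2$ span a nonzero space $U_n$.*

*(b) $\delta_{n+1}=L_n\delta_n+o(|\delta_n|)$ as $n\to\infty$ and $\delta_n\to0$, uniformly in $\theta'$.*

*(c) $|\Lambda\delta|\gtrsim|\delta|$ on $U_n$, while $\Lambda\delta_n\to0$ as jointly $n\to\infty$ and $\theta'(0)\to\theta(0)$.*

*Then $\theta(0)$ is not a density point of $\mathcal B$.*

**Proof** Let $C_n$ be the cone of vectors within a fixed small angle of $U_n$. Choose the angle so that $|\Lambda\delta|\gtrsim|\delta|$ on $C_n$. By (a), the projections on $U_n$ and $U_{n+1}$ differ by $o(1)$. The map $L_n$ multiplies the tangent of the angle with $U_n$ by at most $\mu_1/\mu_2$, and the length of the $U_n$-component by at least $\mu_2$.

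By (b) there are therefore $N$ and $r>0$ such that, for $n\ge N$, the conditions $\delta_n\in C_n$ and $|\delta_n|\le r$ imply $\delta_{n+1}\in C_{n+1}$. Moreover, the $U$-component then grows by a factor at least $(1+\mu_2)/2$.

By (c) we can increase $N$ and restrict $\theta'(0)$ to a neighbourhood of $\theta(0)$, so that $\delta_n\in C_n$ implies $|\delta_n|\le r$ for all $n\ge N$. A nonzero $\delta_N\in C_N$ would now grow without bound while staying shorter than $r$. So the time-$t_N$ map, a local diffeomorphism, sends the other nearby points of $\mathcal B$ outside a solid cone with vertex $\theta(t_N)$. ❑

The third tool consists of two forms of the Łojasiewicz inequality. For the second, see [2].

**Theorem 2.3** *(a) If $\varphi$ is real analytic and $\varphi(p)=0$, then $|\nabla\varphi|\gtrsim|\varphi|^{1-\vartheta}$ near $p$, for some $\vartheta>0$.*

*(b) Let $\varphi,\psi$ be continuous globally subanalytic functions on a closed subset of $\mathbb R^n$, and suppose that $\varphi$ vanishes wherever $\psi$ does. Then $|\varphi(p)|\le C|\psi(p)|^\vartheta(1+|p|)^C$ for some $C,\vartheta>0$.*

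## 3 Stationary points at infinity

In this section and the next, the inputs are ±1 and the error is convex. We number the corners of the input square so that 1 is opposite to 4 and 2 is opposite to 3. Then $x_i\cdot x_k$ equals $3$, $1$ or $-1$ for equal, adjacent or opposite patterns. The only linear relation between the $x_i$ is

$$x_1-x_2-x_3+x_4=0. \tag{3.1}$$

Let $I$ consist of three patterns or of two adjacent patterns. Let $b\in(-a,a)$ minimize $\sum_{i\in I}\ell(\chi_ib)$. The *plateau* belonging to $I$ is the output vector $A^*$ with $A_i^*=b$ for $i\in I$ and $A_i^*=\chi_ia$ otherwise. There are eight plateaus.

**Theorem 3.1** *Consider a sequence of weights with $(1+|\mathbf v|)\gamma\to0$ and $A\to A^*$, where $0<E(A^*)<E_0$. Then $A^*$ is a plateau and $|A-A^*|=O(\gamma)$.*

**Proof** It suffices to prove the bound along some subsequence of every subsequence, so we pass to subsequences freely. Let $R^*\ne0$ be the limit of $R$, and let $I$ be its support. By (2.1) and (3.1),

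$$\sum_iR_i=O(\gamma),\qquad\sum_iR_if_{ij}=O(\gamma),\qquad F_{ij}=\kappa_j\chi_i+O(\gamma), \tag{3.2}$$

where $\kappa_j=\frac14\sum_i\chi_iF_{ij}$. We may assume that each unit is either *weak*, meaning $\kappa=O(\gamma)$, or *strong*, meaning $\kappa\neq0$ and $\gamma/\kappa\to0$.

*A weak unit.* Here $vs_i=O(\gamma)$ on $I$. So either $v=O(\gamma)$, or $f_i\to\sigma_i\in\{0,1\}$ and $vf_i=v\sigma_i+O(\gamma)$ on $I$.

In the second case (3.2) shows that $R^*$ has sum zero on each level set of $\sigma$. So no level set is a single pattern. If $|I|\le3$, then $\sigma$ is constant. If $|I|=4$, then $\sigma$ is constant or splits the square into two edges, since (3.1) excludes a split into diagonals.

Thus if $|I|=4$ we have $\sum_i\chi_ivf_i\to0$. If $|I|\le3$ we may flip the unit so that $vf_i=O(\gamma)$ on $I$.

*A strong unit.* Here

$$R_i=(1+o(1))\,\frac{\kappa\chi_i}{vs_i}\quad\text{for all }i. \tag{3.3}$$

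Flip and renumber so that $z_1=-\max_i|z_i|$ and $0\le d\le d'$, where $d=z_2-z_1$ and $d'=z_3-z_1$. Multiply the last equation of (3.2) by $1+e^{-z_i}$ and sum over $i$. By (2.4),

$$\kappa\sum_i\chi_ie^{-z_i}=O(|v|\gamma+e^{-z_1}\gamma).$$

The sum on the left factorizes, as in equation (4.5) of [13]. Also $|v|e^{z_1}\lesssim|v|s_i\asymp|\kappa|$ for $i\in I$. Hence

$$|\kappa|(1-e^{-d})(1-e^{-d'})=O(\gamma+|\kappa|\gamma)\to0, \tag{3.4}$$

where the limit uses $|\kappa|\lesssim|v|$. Dividing by $|\kappa|$ shows that $d\to0$. By (3.3), $|R_1|\sim|R_2|\gtrsim|R_3|\sim|R_4|$. So $I=\{1,2\}$ or $|I|=4$.

If $|I|=4$, then $|v|s_i\asymp|\kappa|$ for all $i$, and $\sum_i\chi_ivf_i=O(|\kappa|d\min(d',1))\to0$.

If $I=\{1,2\}$, then $d'\to\infty$. Since $|\kappa|\lesssim|vR_3|$, equation (3.4) gives

$$|v(f_1-f_2)|\asymp|R_3\,v(f_3-f_4)|\asymp|\kappa|d=O(\gamma)+o(|R_3|). \tag{3.5}$$

*The limit.* If $|I|=4$, we have shown that $\sum_i\chi_iA_i^*=0$. Jensen's inequality then gives $E(A^*)\ge E_0$, which is excluded.

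So $|I|\le3$, and $A$ is constant on $I$ up to $O(\gamma+\lambda)$, where $\lambda=\max_{i\notin I}|R_i|$. Since $\sum_iR_i^*=0$, both classes occur in $I$, and $A^*$ is the plateau of $I$. From $\ell''>0$ and (3.2) we get $|A-A^*|=O(\gamma+\lambda)$. It remains to show that $\lambda=O(\gamma)$.

Let $I=\{1,2,3\}$. Both units are weak, so $u\to b\neq A^*_4$, and one unit has $|vf_4|\gtrsim1$. For this unit (3.2) gives $R_4f_4=O(\gamma)$ and $R_4vf_4(1-f_4)=O(\gamma)$. Hence $R_4=O(\gamma)$.

Let $I=\{1,2\}$. Some unit has $|v(f_4-f_3)|\gtrsim1$. If it is strong, (3.5) finishes the proof. If it is weak, say with $f_4>f_3$, then $R_3vs_3$, $R_4vs_4$ and $R_3f_3+R_4f_4$ are all $O(\gamma)$. There are three possibilities:

- $f_4\le\frac12$, and then $|v|s_4\gtrsim1$;
- $f_3\ge\frac12$, and then $|v|s_3\gtrsim1$, so $R_3=O(\gamma)$;
- $f_3<\frac12<f_4$, and then $R_3f_3=O(\gamma)$.

Each gives $R_4=O(\gamma)$. If the other unit is strong, then $|R_3|\sim|R_4|$. Otherwise both units are weak, one has $|vf_3|\gtrsim1$, and the argument for three patterns gives $R_3=O(\gamma)$. ❑

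## 4 Learning with inputs ±1

**Theorem 4.1** *Let the inputs be ±1 and the error convex. For almost every initial point, the trajectory of (2.2) satisfies one of the following:*

*(i) $E\to0$;*

*(ii) $E\ge E_0$ at all times, and the weights converge to a finite stationary point with $A=0$ and positive semidefinite Hessian.*

*In particular, $E\to0$ for almost every initial point with $E<E_0$.*

For the cross-entropy error the limits in (ii) are saddle points, by [13].

The proof takes sections 4.1 to 4.3. We first describe every trajectory with a positive limit error. Then we show that the unbounded ones are unstable.

### 4.1 Trajectories with error at least $E_0$

The vector $A$ is linear in $\mathbf v$, and $E$ is strictly convex in $A$. So at every point of weight space

$$\frac d{dt}\tfrac12|\mathbf v|^2=-R\cdot A\le E_0-E,$$

with equality only if $A=0$. Hence no stationary point has $E>E_0$, and those with $E=E_0$ have $A=0$.

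Suppose that $\mathcal E=E-E_0\ge0$ at all times on a nonconstant trajectory. Then $|\mathbf v|\le|\mathbf v(0)|$ and $\mathcal E$ is integrable, so $\mathcal E=o(1/t)$. By (2.3) the path length on $[t,et]$ tends to zero. Therefore $|\theta|=o(\ln t)$.

Consider the closed set $\{E\ge E_0,\ |\mathbf v|\le|\mathbf v(0)|\}$. By theorem 2.3(a), the function $\mathcal E/\gamma$, set equal to zero where $\mathcal E=0$, is continuous there. Use $\mathbf v$ and the numbers $e^{\pm w_{kj}}$ as coordinates. The set remains closed, and $A$ is a bounded rational function on it. So $\mathcal E$ and $\mathcal E/\gamma$ are globally subanalytic.

Theorem 2.3(b) now gives $\mathcal E/\gamma\le t^{o(1)}\mathcal E^\vartheta$ along the trajectory. The path length on $[t,et]$ is thus $\int|d\mathcal E|/\gamma\le t^{-\vartheta+o(1)}$, and the total length is finite.

**Conclusion 4.1** *A trajectory on which $E\ge E_0$ converges to a finite stationary point with $A=0$.*

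### 4.2 Trajectories with limit error between 0 and $E_0$

Now let $E\to E_*\in(0,E_0)$ and put $\mathcal E=E-E_*$. The vector $A$ is bounded. We call an interval $[t,et]$ a *window*.

**Theorem 4.2** *The vector $A$ converges to a plateau $A^*$, and*

$$0<\mathcal E\lesssim1/t,\qquad\int_t^{et}\gamma\lesssim1,\qquad|\theta|\lesssim\ln t,\qquad|A-A^*|\lesssim\gamma\to0. \tag{4.1}$$

**Proof** Let $\Delta$ be the distance from $A$ to the nearest plateau. By theorem 3.1 and compactness, for large $t$,

$$\gamma\gtrsim\min\{\Delta,\,1/(1+|\mathbf v|)\}. \tag{4.2}$$

No finite stationary point lies on a plateau. Indeed, there (3.2) would give $\kappa_j=0$ and then $v_j=0$ for both units. So $\gamma>0$ and $\mathcal E>0$.

We have $\mathcal E\lesssim\Delta$, because $A$ eventually stays away from the plateaus whose error is not $E_*$. The path length $l$ therefore satisfies

$$dl=|d\mathcal E|/\gamma\lesssim(1/\mathcal E+1+l)\,|d\mathcal E| .$$

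Gronwall's inequality gives $l\lesssim\ln(1/\mathcal E)$. So $(1+|\mathbf v|)\mathcal E\to0$, and (4.2) gives $\gamma\gtrsim\mathcal E$. This implies $\mathcal E\lesssim1/t$, and the next two bounds follow from (2.3).

The Hessian is now $O(\ln^2t)$, so $\gamma$ changes by a bounded factor in time $1/\ln^2t$. Hence $\gamma^2\lesssim\mathcal E\ln^2t$ and $(1+|\mathbf v|)\gamma\to0$. Finally (4.2) gives $\Delta\lesssim\gamma$. ❑

By (4.1), $\gamma^2$ and $t^{-\varepsilon}(\gamma+1/t)$ are integrable for every $\varepsilon>0$. Let $I$ and $R^*$ belong to the limiting plateau, and put

$$g(w)=\sum_{i\in I}R_i^*f(w\cdot x_i),\qquad S_j=\sum_{i\in I}s_{ij}.$$

**Theorem 4.3** *Each hidden unit either* saturates*, meaning that $S_j\lesssim1/t$, or* dies*, meaning that $w_j$ converges and $v_j=O(\gamma)$.*

**Proof** The $x_i$ with $i\in I$ are independent, so $|\nabla g|\asymp S$ and $\|\nabla^2g\|\lesssim S$. By (2.1) and (4.1),

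$$g=O(\gamma),\qquad\dot w=-v\nabla g+O(|v|\gamma),\qquad|v|S\lesssim(1+|v|)\gamma. \tag{4.3}$$

Choose $t_n\in[e^n,e^{n+1}]$ with $\gamma(t_n)\lesssim e^{-n}$, and put $K_n=e^nS(t_n)$. The weights move a bounded distance on $[e^n,e^{n+2}]$, so $S\asymp K_ne^{-n}$ there. If $K_n$ is bounded, the unit saturates.

Suppose that some $K_n$ is sufficiently large. Then $|v(t_n)|\le1$ by (4.3). So $v$ is bounded on $[e^n,e^{n+2}]$, and $|v|\lesssim\gamma/S$ there. Consider

$$\hat w=w-g\,\nabla g/|\nabla g|^2 .$$

In its derivative the component of $\dot w$ along $\nabla g$ cancels, and what remains is $O(\gamma^2/S)$. Also $|w-\hat w|\lesssim\gamma/S$. Hence $|w(t_{n+1})-w(t_n)|\lesssim1/K_n$, which gives $K_{n+1}\ge2K_n$.

By induction $w(t_n)$ converges, so $S\gtrsim1$. Then $\hat w$ and $w$ converge, and $v=O(\gamma)$. ❑

For a saturating unit, $g\to0$ forces the $z_i$ with $i\in I$ to have a common sign. We flip the unit so that

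$$z_{ij}\le-\ln t+O(1)\qquad(i\in I). \tag{4.4}$$

Then $u\to b$. At least one unit saturates, since $A^*$ is not constant. Put $V_j=v_jg(w_j)$. Expanding $E$ around $A^*$ gives

$$\mathcal E=V_1+V_2+O(\gamma^2), \tag{4.5}$$

and $V_j=O(\gamma^2)$ for a dying unit.

#### 4.2.1 Case I: one pattern is learned

Let $I=\{1,2,3\}$. By symmetry we may take $\chi_4=1$, so that $R^*=(-2\rho,\rho,\rho,0)$ with $\rho>0$. Let $k\in\{1,2\}$ be the number of saturating units. For each of them write

$$(z_1,z_2,z_3,z_4)=(c-P,\ c+Q,\ c-Q,\ c+P).$$

Then

$$\dot c=-\sum_iF_i,\qquad\dot P=2(F_1-F_4),\qquad\dot Q=2(F_3-F_2).$$

We first show that the unit cannot switch off rapidly on pattern 4:

$$\liminf P/\ln t\ge1. \tag{4.6}$$

Suppose that $P(t_0)\le(1-2\varepsilon)\ln t_0$ for some fixed $\varepsilon\in(0,\frac12)$ and a sufficiently large $t_0$. As long as $P\le(1-\varepsilon)\ln t$, equation (4.4) gives

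$$\frac d{dt}e^P\lesssim|v|\,(\gamma t^{-\varepsilon}e^P+1/t).$$

By Gronwall's inequality, $e^P\le2e^{P(t_0)}+O(\ln^2t)$. So the condition on $P$ persists, and $e^P\lesssim\ln^2t$.

Put $\omega=\rho ve^c$. Up to errors $O((\gamma+1/t)\,t^{-1}\ln^3t)$, we then have

$$\dot c=-2\omega(\cosh Q-e^{-P}),\qquad\dot P=-4\omega e^{-P},\qquad\dot Q=-4\omega\sinh Q.$$

Substitution shows that

$$\tfrac12(e^P-P)+\ln\cosh(Q/2)-c$$

has an integrable derivative. But this quantity is at least $-c$, which tends to infinity. This contradiction proves (4.6).

It follows that $f_1=O(t^{-3/2})$, so $F_1$ and $vf_1$ are integrable. Put

$$\xi_0=\tfrac12x_4-\tfrac34(x_2+x_3),\qquad\text{so that}\qquad(\xi_0\cdot x_i)_i=(-2,-1,-1,0).$$

Let $\xi$ have component $\xi_0$ in each saturating $w_j$, and zero elsewhere. The quantity $\xi_0\cdot\dot w=2F_1+F_2+F_3$ differs from $V$ by an integrable function. So by (4.5), theorem 2.1 applies with integrable $\epsilon$, and

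$$W=\ln\mathcal E+\frac1k\sum_j\left(\tfrac13z_{4j}-c_j\right),$$

where the sum is over the saturating units. We must show that $W$ does not tend to $-\infty$.

By (4.4) and (4.6), $\int^t\mathcal E\ge(|\xi|^2-o(1))\ln t$. Put $\eta_n=|\xi|^{-2}\int_{e^n}^{e^{n+1}}\mathcal E$. These numbers are bounded, so the indices with $\eta_n\ge\frac12$ have positive lower density. For those indices $\mathcal E(e^n)\asymp e^{-n}$, and hence $W(e^n)\ge-o(n)$.

By (2.5), the integral of $|\dot\theta^\perp|^2/\mathcal E$ up to such a time $e^n$ is $o(n)$. So there is a sequence of windows with $\eta=\eta_n\ge\frac12$ on which $\int|\dot\theta^\perp|\to0$.

On these windows $v$, $z_4$ and $Q$ change by $o(1)$, and $w$ changes by $\eta\xi_0+o(1)$. Thus

$$\int F_2=\tfrac34\eta+o(1),\qquad\int F_3=\tfrac34\eta+o(1),\qquad\int F_4=-\tfrac12\eta+o(1). \tag{4.7}$$

Together with (4.4), the first two equations give $v>0$, $v\gtrsim1$, $Q\to0$ and $vte^c\asymp1$. Since $\int|R_4|\lesssim1$, the third gives $ve^{z_4}\ge vs_4\gtrsim1$. At the start of these windows we therefore have

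$$W\ge\frac2{3k}\sum_j\ln v_j-O(1)\ge-O(1). \tag{4.8}$$

So all conclusions of theorem 2.1 hold. Equations (4.7) and (4.8) now apply to every late window, with $\eta\to1$. Since $W$ converges, (4.8) shows that $v$ is bounded, and then so is $z_4$.

By (2.4), $v\,\partial E/\partial v=\sum_iF_i(1+e^{z_i})$. By (2.6), its integral over a window tends to zero. So (4.7) gives $e^{z_4}\to2$.

If $k=2$, the last equation of (4.7) now gives $v_1-v_2\to0$, because $R_4$ is common to both units. For either value of $k$, the limit $A_4\to a$ gives $v\to v^*=3(a-b)/(2k)$. Finally (4.7) gives $\rho v^*te^c\to\frac34$.

**Conclusion 4.2** *In case I, equation (2.6) holds and $\theta(t)-\xi\ln t$ converges. If both units saturate, the limit is the same for both units and does not depend on the trajectory.*

#### 4.2.2 Case II: two patterns are learned

Let $I=\{1,2\}$, numbered so that $A^*=(0,0,a,-a)$ and $R^*=(\rho,-\rho,0,0)$ with $\rho>0$. Since $u\to0$, one unit must supply the positive output and the other the negative output. So $v_1v_2<0$, $|v_j|\gtrsim1$, and both units saturate. Write

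$$(z_1,z_2,z_3,z_4)=(q+\beta,\ q-\beta,\ p+\beta,\ p-\beta).$$

The coordinates $p,q,\beta$ are orthogonal.

Let $\xi$ have component $\xi_0=-\frac14(x_1+x_2)$ in both $w_j$, and zero elsewhere. Then $\xi_0\cdot\dot w=F_1+F_2$ differs from $V$ by an integrable function. Theorem 2.1 applies, with $|\xi|=1$ and

$$W=\ln\mathcal E-\tfrac12(q_1+q_2).$$

By (4.4), $q_j+|\beta_j|\le-\ln t+O(1)$. Hence $\int^t\mathcal E\ge\ln t-O(1)$, so $\limsup t\mathcal E\ge1$ and $W$ does not tend to $-\infty$. All conclusions of theorem 2.1 hold. In particular, $q_j+\ln t$ and $\beta_j$ are bounded.

On a window, $v$, $p$, $\beta$ and $\omega=\rho te^q\asymp1$ change by $o(1)$. Let $\bar R_i$ be the integral of $R_i$ over the window; it is bounded for $i=3,4$. Integrating $\dot w/v$ gives

$$\Big(\omega e^\beta-\frac1{4v}\Big)x_1-\Big(\omega e^{-\beta}+\frac1{4v}\Big)x_2+\bar R_3s_3x_3+\bar R_4s_4x_4=o(1).$$

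By (3.1), up to $o(1)$,

$$\omega\sinh\beta=\frac1{4v},\qquad-\bar R_3s_3=\bar R_4s_4=\omega\cosh\beta. \tag{4.9}$$

So $s_3\gtrsim1$, and $p$ is bounded. Since $A_3$ is bounded, it follows that $|v_1|\asymp|v_2|$.

The integral of $\partial E/\partial v$ over a window tends to zero. By (2.4) and (4.9), this says

$$(1-e^p\cosh\beta)\sinh\beta\to0. \tag{4.10}$$

Suppose that the $v_j$ stay bounded along some sequence of windows, and pass to a limit. By (4.9), $\beta_1$ and $\beta_2$ are nonzero and have opposite signs. By (4.10), both $p_j$ are negative. But (4.9) also gives

$$|\bar R_3/\bar R_4|=f'(p_j-\beta_j)/f'(p_j+\beta_j)\qquad(j=1,2).$$

The right side is less than 1 for the unit with $\beta_j>0$, and greater than 1 for the other unit. This is a contradiction. So $|v_j|\to\infty$, and $\beta_j\to0$ by (4.9).

**Conclusion 4.3** *In case II, $|v_1|\asymp|v_2|\to\infty$, $\beta_j\to0$, $p_j$ is bounded, and $e^{q_j}\asymp1/t$.*

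### 4.3 Instability

We must show that the following trajectories start in a set of measure zero: those of section 4.2, and those converging to a finite point where the Hessian has a negative eigenvalue.

Divide the former into finitely many types, according to the plateau, the dying unit and the flips. Count the latter as one more type. Suppose that some type has positive measure. By Egorov's theorem it contains a set $\mathcal B$ of positive measure on which all the above bounds and limits are uniform. Let $\theta(0)$ be a density point of $\mathcal B$. We obtain a contradiction by verifying the hypotheses of theorem 2.2.

#### 4.3.1 A finite limit, or case I with a dying unit

Here $\theta(t)-\xi\ln t$ converges, where $\xi=0$ for a finite limit. By uniformity, the limit is a continuous function on $\mathcal B$.

The vectors $\mathbf v$ and $A$ converge, and so do all derivatives of $f$ at the $z_{ij}$. So the Hessian at $\theta(t)+\delta$ tends to a limit $H$ as $t\to\infty$ and $\delta\to0$.

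The limit $H$ has a negative eigenvalue. For a dying unit this holds because $\nabla_w^2E\to0$ while $\nabla_w(\partial E/\partial v)\to\nabla g\ne0$; compare theorem 2.1 of [13]. Theorem 2.2 applies with $t_n=n$, $L_n=e^{-H}$ and $\Lambda$ the identity.

#### 4.3.2 Both units saturate

Now the negative curvature tends to zero, so we need longer time steps. We define intervals $J=[t_n,t_{n+1}]$ and a parameter $\tau$ that runs from 0 to 1 on $J$.

- Case I: $t_n=e^n$ and $\tau=\ln(t/t_n)$.
- Case II: $t_{n+1}=t_n+t_n/|v_1(t_n)|$, and $\tau$ is linear in $t$. By (2.3), $\int_J\gamma\to0$.

Let $\delta=\theta'-\theta$. Primes refer to the second trajectory. All limits are for $n\to\infty$ and $\delta_n\to0$. We call a function *small* if the integral of its norm over $J$ tends to zero.

*Step 1: a bound on $\delta$.* Put $G=\sum_iR_i\nabla^2A_i$ and

$$\Gamma=(1+|\mathbf v|)\sum_{i,j}(|R_i|+|R_i'|)\,s_{ij}.$$

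In case I, equation (2.6) gives, for both trajectories and both units,

$$(F_i)_i=\dot\tau\,(0,\tfrac34,\tfrac34,-\tfrac12)+\text{small}. \tag{4.11}$$

In case II, equation (3.2) gives, for both trajectories,

$$(F_{ij})_i=(1+o(1))\,\rho v_je^{q_j}\,(1,-1,-1,1)+\text{small}. \tag{4.12}$$

Hence $\Gamma\lesssim\dot\tau+\text{small}$ as long as $|\delta|\le1$. Taylor's formula for $A$ gives

$$\frac d{dt}\tfrac12|\delta|^2=-(R'-R)\cdot(A'-A)+O(\Gamma|\delta|^2). \tag{4.13}$$

Since $\ell''>0$, it follows that

$$\sup_J|\delta|\lesssim|\delta_n|,\qquad\int_J|A'-A|^2\,dt\lesssim|\delta_n|^2. \tag{4.14}$$

*Step 2: the curvature.* The quadratic form of $G$ is

$$\sum_j\Big(-\frac2{v_j}\,\delta v_j\,(\dot w_j\cdot\delta w_j)+\sum_iF_{ij}(1-2f_{ij})(x_i\cdot\delta w_j)^2\Big).$$

By (4.11), (4.12) and (4.14), we have $G'=\dot\tau H_n+\text{small}$, where $H_n$ is constant on $J$ and depends only on the first trajectory.

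In case I, $H_n$ does not depend on $n$. Its quadratic form is

$$\sum_j\Big(-\frac2{v^*}\,\delta v_j\,(\xi_0\cdot\delta w_j)+\Phi(\delta w_j)\Big), \tag{4.15}$$

with the same quadratic form $\Phi$ for both units. In case II it is

$$4\sum_jh_j\,\delta\beta_j\big(\delta q_j-(1-2f(p_j))\,\delta p_j\big), \tag{4.16}$$

where $h_j=\rho v_je^{q_j}(t_{n+1}-t_n)$. The coefficients are evaluated at $t_n$, and $|h_j|\asymp1$.

*Step 3: removing the fast directions.* Let $\Pi(t)$ be the orthogonal projection on the space

$$\delta u=0,\qquad\sum_j(f_{ij}\,\delta v_j+v_js_{ij}\,x_i\cdot\delta w_j)=0\quad(i\notin I). \tag{4.17}$$

Divide the equations for $i\notin I$ by $|v_1|$. The system (4.17) is then uniformly independent, and its coefficients are functions of $\theta^\perp$ with bounded derivatives. So $\dot\Pi$ is small. From (4.4) and Taylor's formula we also get

$$\|DA\,\Pi\|\lesssim|v_1|/t,\qquad|\delta-\Pi\delta|\lesssim|A'-A|+o(|\delta|), \tag{4.18}$$

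where $DA$ is the Jacobian of $A$.

Put $y=\delta/|\delta_n|$. Since $\dot\tau\to0$, equations (4.14) and (4.18) give $\int_J|y-\Pi y|^2\,d\tau\to0$. Furthermore

$$\dot\delta=-DA^{\mathsf T}(R'-R)-G'\delta+O(\Gamma|\delta|^2).$$

Apply $\Pi$ and divide by $|\delta_n|$. The first term becomes small by (4.14), (4.18) and the Cauchy–Schwarz inequality. So, for any constant orthogonal projection $\Pi_n=\Pi(t_n)+o(1)$,

$$\frac d{dt}\Pi y=-\dot\tau\,\Pi_nH_n\Pi_n\,(\Pi y)+\text{small}.$$

There are times with $\tau\to1$ at which $y-\Pi y\to0$. After such a time, $|y|$ can increase only by $o(1)$, by (4.13), while $\Pi y$ changes by $o(1)$. Hence $y-\Pi y\to0$ at $t_{n+1}$ as well. This proves condition (b) of theorem 2.2, with

$$L_n=e^{-\Pi_nH_n\Pi_n}\,\Pi_n .$$

Also $L_{n+1}-L_n\to0$. In case I this holds because $L_n$ converges, and in case II because $\int_J\gamma\to0$ and $t_{n+1}/t_n\to1$.

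*Step 4: the unstable direction.* In case I, take for $\Pi_n$ the limit of $\Pi(t)$, so that $L_n$ is constant. The range of this projection contains all perturbations that have $\delta u=0$ and are opposite on the two units.

On these perturbations the form (4.15) is indefinite, since it has a nonzero mixed term but no term in $\delta v^2$. (This is the splitting of duplicated units of [4], taking place at infinity.) So $L_n$ has an eigenvalue greater than 1. By conclusion 4.2, condition (c) holds with $\Lambda$ the identity.

In case II, conclusion 4.3 allows us to take for $\Pi_n$ the projection on

$$\delta u=0,\qquad\sum_jv_jf'(p_j)\,\delta p_j=0,\qquad\sum_jv_jf'(p_j)\,\delta\beta_j=0.$$

On this space $(\delta\beta_1,\delta\beta_2)$ lies on a line, and the $\delta q_j$ are free. So (4.16) is the product of the coordinate on that line and a linear form in $(\delta p,\delta q)$ of norm $\asymp1$.

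The two factors are orthogonal. The nonzero eigenvalues of $\Pi_nH_n\Pi_n$ are therefore $\pm\lambda_n$ with $\lambda_n\asymp1$, and each of the two eigenvectors has half of its squared length in the $\beta$ directions. This gives (a). Since $\beta_j\to0$ uniformly on $\mathcal B$, condition (c) holds with $\Lambda\delta=(\delta\beta_1,\delta\beta_2)$.

Together with conclusion 4.1, this proves theorem 4.1. ❑

**Corollary 4.4** *Let the inputs be ±1 and the error convex. Draw $(\mathbf v,w_1,w_2)$ from a probability density, and start at $(\sigma\mathbf v,w_1,w_2)$. The probability that $E\to0$ tends to 1 as $\sigma\downarrow0$.*

**Proof** At $\mathbf v=0$ we have $E=E_0$, and $\partial E/\partial v_1=\ell'(0)\sum_i\chi_if_{i1}\neq0$ for almost all $w_1$. Such points lie in the open set of initial points whose error drops below $E_0$. Now apply theorem 4.1. ❑

## 5 Learning with inputs 0/1

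In case II the drift forced $\beta_j\to0$. Each unit thus came to respond almost equally to the two learned patterns, and this caused the instability. With inputs 0/1, each unit can instead specialize in one learned pattern forever.

**Theorem 5.1** *Let the inputs be 0/1, let $M=I$, and take any of the three errors listed in section 2. There is a nonempty open set of initial points, all with $E<E_0$, for which*

$$w_{11},w_{12}\to-\infty,\qquad(A_{00},A_{01},A_{10},A_{11})\to A^*=(-a,a,0,0).$$

*The limit error is $E_0/2$, which is 0.16 for the quadratic error.*

**Proof** We index patterns by $X_1X_2$. For this section put $\rho=-\ell'(0)>0$, $\mathcal E=E-E_0/2$, and

$$\alpha_j=e^{w_{0j}},\qquad\beta_j=e^{w_{0j}+w_{2j}},\qquad\varepsilon_j=e^{w_{1j}},$$

$$\nu=\beta_1+\alpha_2,\qquad m=v_1\alpha_1+|v_2|\beta_2 .$$

Unit 1 will respond to pattern 01 and unit 2 to pattern 00. The number $m$ measures their responses to each other's pattern. For a small fixed $\eta$, consider the region

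$$v_1>0>v_2,\qquad|A-A^*|<\eta,\qquad\varepsilon_j<\eta,\qquad\nu<\eta,\qquad m<\eta\nu. \tag{5.1}$$

The implied constants below do not depend on $\eta$ or on the initial point.

*Estimates inside the region.* Subtracting outputs gives $v_1\beta_1=a+O(\eta)$ and $|v_2|\alpha_2=a+O(\eta)$. So the numbers $V_j=\rho v_j(f_{11,j}-f_{10,j})$ are positive, and $V_j\asymp\varepsilon_j$. Since $\ell''(0)>0$ and $\ell''(a)>0$,

$$0\le\mathcal E-V_1-V_2\asymp|A-A^*|^2. \tag{5.2}$$

The equations for the hidden weights are

$$\begin{aligned}
-\dot w_{1j}&=V_j+O\big(\varepsilon_j(\varepsilon_j+|A-A^*|)\big),\\
-\dot w_{2j}&=v_j\beta_j\left[\frac{R_{01}}{(1+\beta_j)^2}+\frac{R_{11}\varepsilon_j}{(1+\varepsilon_j\beta_j)^2}\right],\\
\dot w_{2j}-\dot w_{0j}&=v_j\alpha_j\left[\frac{R_{00}}{(1+\alpha_j)^2}+\frac{R_{10}\varepsilon_j}{(1+\varepsilon_j\alpha_j)^2}\right].
\end{aligned} \tag{5.3}$$

The first line gives $\varepsilon_j\lesssim\gamma$. The second line for $j=1$ and the third for $j=2$ then give $R_{01},R_{00}=O(\gamma)$. Also $A_{11}-A_{10}=O(\gamma)$ and $\sum_iR_i=O(\gamma)$. Hence $|A-A^*|\lesssim\gamma$ and $\mathcal E\lesssim\gamma$. Solving the equations for $A_{01}$ and $A_{00}$ more precisely gives

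$$V_1=\rho a\varepsilon_1\big(1+\beta_1+O(m+e_0)\big),\qquad V_2=\rho a\varepsilon_2\big(1+\alpha_2+O(m+e_0)\big), \tag{5.4}$$

where $e_0=|A-A^*|+\varepsilon_1+\varepsilon_2\lesssim\min(\gamma,\sqrt{\mathcal E})$.

Let $\xi$ be $-1$ in the coordinates $w_{11},w_{12}$ and zero elsewhere. Then $\langle\xi,\dot\theta\rangle=\mathcal E+O(\gamma^2)$. Put $\zeta=|\dot\theta^\perp|+\gamma^2$. We have $\gamma\lesssim\mathcal E+\zeta$ and $V_j=\mathcal E/2+O(\zeta)$. The same two lines of (5.3) give

$$R_{01}=-\rho\varepsilon_1(1+\beta_1)^2+O(\zeta),\qquad R_{00}=\rho\varepsilon_2(1+\alpha_2)^2+O(\zeta).$$

Insert these and (5.4) in the remaining two brackets of (5.3). The bracket in the third line for $j=1$ becomes

$$\frac{\mathcal E}{2a}\Big(1+\alpha_2-\frac1{1+\beta_1}+O(m)\Big)+O(\zeta)\ \ge\ \frac{\nu\mathcal E}{4a}-O(\zeta),$$

provided $\eta$ is small. The negative of the bracket in the second line for $j=2$ satisfies the same bound.

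Define

$$Z_1=\sqrt{\beta_1}/\alpha_1=e^{(w_{21}-w_{01})/2},\qquad Z_2=\alpha_2/\beta_2=e^{-w_{22}} .$$

Let $\bar v(t)$ be the largest value of $|v_1|$ and $|v_2|$ up to time $t$. For some constant $c>0$ we obtain

$$\dot Z_j\ge c\,\nu\mathcal E-O(\sqrt{\bar v}\,\zeta). \tag{5.5}$$

Finally, $f-f'=f^2$ gives

$$\frac d{dt}\big(\tfrac12v_j^2-w_{0j}\big)=-v_j\sum_iR_if_{ij}^2=O(\nu\gamma)=O(\nu\mathcal E+\zeta). \tag{5.6}$$

*The initial points.* For a large number $K$, take

$$u=0,\quad v_1=-v_2=K,\quad\beta_1=\alpha_2=\frac a{K-a},\quad\alpha_1=\beta_2=K^{-4},\quad\varepsilon_1=\varepsilon_2=K^{-3},$$

or any point sufficiently close to this one. Below, $o(1)$ refers to $K\to\infty$, uniformly in time up to a possible first exit from (5.1). The initial point lies in (5.1). It has $\mathcal E\asymp K^{-3}$ and $Z_j\ge K^2$.

*There is no exit.* The function $W=\ln(\mathcal E/\sqrt{\varepsilon_1\varepsilon_2})$ of theorem 2.1 starts at $\ln(2\rho a)+o(1)$. Since $\mathcal E\ge2\sqrt{V_1V_2}$, equation (5.4) gives

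$$W\ge\ln(2\rho a)+\nu/4-o(1).$$

Hence (2.5) gives

$$\nu=o(1),\qquad\int_0^t|\dot\theta^\perp|^2/\mathcal E=o(1). \tag{5.7}$$

Put $Y=K^2+\int_0^t\nu\mathcal E$. Since $\nu\gtrsim1/\bar v$, we have $\int_0^t\mathcal E\lesssim\bar vY$. By (5.7) and the Cauchy–Schwarz inequality,

$$\int_0^t\zeta=o\big(\sqrt{\bar vY}\big).$$

Integrate (5.6), using $w_{0j}<0$ and $|w_{0j}(0)|\lesssim\ln K$. This gives $\bar v^2\lesssim Y+\sqrt{\bar vY}$, so $\bar v\lesssim\sqrt Y$. The integrated error in (5.5) is then $o(Y)$, and therefore $Z_j\gtrsim Y$. Consequently

$$m=\frac{v_1\sqrt{\beta_1}}{Z_1}+\frac{|v_2|\alpha_2}{Z_2}\lesssim Y^{-3/4},\qquad\nu\gtrsim Y^{-1/2}.$$

So $m/\nu=o(1)$. By (5.2) and (5.7), the quantities $|A-A^*|$, $\varepsilon_j$ and $\nu$ are also $o(1)$, and $|v_j|\gtrsim1/\nu$. For large $K$, every inequality in (5.1) thus holds with room to spare, and the trajectory never leaves the region.

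Since $\gamma\gtrsim\mathcal E$, we get $\mathcal E\to0$. By (5.2), $\varepsilon_j\to0$ and $A\to A^*$. ❑

## 6 Conclusions

For gradient flow with the cross-entropy error, the local minima of the 2-2-1 XOR network trap an open set of initial weights when the inputs are 0/1. They trap only a set of measure zero when the inputs are ±1. The difference lies in the slow drift along the regions of local minima, which depends on the coding although the error surface does not.

Three questions remain for inputs ±1.

- We have not shown that the finite saddle points in alternative (ii) of theorem 4.1 attract only a set of measure zero.
- The proof does not cover the quadratic error with a sigmoid output unit, or a fixed positive learning rate.
- It gives no bound on the time spent on a plateau. A run may look trapped for a very long time, even though it almost surely escapes.

## 7 References

[1] L. Chizat and F. Bach; "On the global convergence of gradient descent for over-parameterized models using optimal transport", *NeurIPS*, 2018.

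[2] L. van den Dries and C. Miller; "Geometric categories and o-minimal structures", *Duke Mathematical Journal 84*, pp. 497–540, 1996.

[3] S.S. Du, X. Zhai, B. Póczos and A. Singh; "Gradient descent provably optimizes over-parameterized neural networks", *ICLR*, 2019.

[4] K. Fukumizu and S. Amari; "Local minima and plateaus in hierarchical structures of multilayer perceptrons", *Neural Networks 13*, pp. 317–327, 2000.

[5] M. Glasgow; "SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem", *ICLR*, 2024.

[6] L.G.C. Hamey; "XOR has no local minima: a case study in neural network error surface analysis", *Neural Networks 11*, pp. 669–681, 1998.

[7] Y. LeCun, L. Bottou, G.B. Orr and K.-R. Müller; "Efficient BackProp". In: *Neural Networks: Tricks of the Trade*, Springer, 1998.

[8] J.D. Lee, M. Simchowitz, M.I. Jordan and B. Recht; "Gradient descent only converges to minimizers", *COLT*, 2016.

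[9] P.J.G. Lisboa and S.J. Perantonis; "Complete solution of the local minima in the XOR problem", *Network 2*, pp. 119–124, 1991.

[10] K. Lyu and J. Li; "Gradient descent maximizes the margin of homogeneous neural networks", *ICLR*, 2020.

[11] F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner and J. Brea; "Flat channels to infinity in neural loss landscapes", arXiv:2506.14951, 2025.

[12] D.E. Rumelhart, J.L. McClelland and the PDP Research Group; *Parallel Distributed Processing, Volume 1*. The MIT Press, 1986.

[13] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; *The Error Surface of the 2-2-1 XOR Network: The finite stationary Points*. Technical Report 95-39, Dept. of Computer Science, Leiden University, 1995.

[14] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; "The local minima of the error surface of the 2-2-1 XOR network", *Annals of Mathematics and Artificial Intelligence 25*, pp. 107–136, 1999.
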